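# The Memory Cost of Detecting a Spike with Many Missing Entries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Streaming PCA with missing entries can be done in memory linear in the dimension $p$. This is regarded as optimal because the principal components take that much space to write down. We ask how much memory is needed to estimate only the top eigenvalue, or only to decide whether there is a spike. We determine the answer up to a factor $p^{o(1)}$ when each sample has between $1$ and $\log p$ observed entries on average. Let the noise-to-signal ratio $\nu$ of an entry be superpolylogarithmic and subpolynomial in $p$, and let the stream have $p\nu^q$ samples. The eigenvalue can be estimated as soon as $q>2$. Yet up to $q=4$, every one-pass algorithm needs $p^{1-o(1)}$ bits. Beyond this second threshold the optimal memory is $p^{q/(2q-4)+o(1)}$, which decreases towards $\sqrt p$.

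**Keywords:** PCA, erasures, streaming, spike detection, memory lower bounds

## 1. INTRODUCTION

Mitliagkas, Caramanis and Jain [17] study principal component analysis (PCA) on a stream of vectors whose entries are almost all erased. Their block power method finds $k$ components in memory $O(kp)$, and they observe that the output alone requires this much.

That argument says nothing about the questions one asks before running PCA. Is there a dominant direction, and how much variance does it explain? The answers take a few bits. Without erasures, large eigenvalues can often be read from a small sketch or a small subset of coordinates [1, 2]. With many erasures, a small subset sees almost no co-observed pairs. We therefore ask *whether linear memory is forced by the output or by the data*. The answer depends on the length of the stream.

**Our contributions:** Let $\nu$ be the noise-to-signal ratio of one entry, and let $n=p\nu^q$.

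- **Algorithm:** Erasures keep the power iterates sparse if we start from a coordinate vector. Correlating two such iterates, long before either has converged, estimates the top eigenvalue for every $q>2$.
- **A second threshold:** For $2<q\le4$, deciding whether there is a spike needs $p^{1-o(1)}$ bits. In this range nearly linear memory is necessary even for a one-bit output.
- **Memory complexity:** For $q>4$ the algorithm uses $p^{q/(2q-4)+o(1)}$ bits, and no one-pass algorithm has a smaller exponent. The lower bound is unconditional.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_m$ is the $L^m$ norm of a random variable. We write $x^i$ for an entry, $U^i$ for a row, and $\xi^S=\prod_{i\in S}\xi^i$. Logarithms are natural, $C$ denotes absolute constants, and $p$ is sufficiently large throughout.

## 2. PROBLEM FORMULATION

**System Model.** As in [17], the full samples are

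$$\mathbf x_t=U\Lambda\mathbf z_t+\sigma\mathbf w_t,\qquad t=1,\dots,n .$$

The matrix $U$ has at most $k$ orthonormal columns and is incoherent: $\|U^i\|^2\le\mu^2k/p$. The matrix $\Lambda$ is diagonal, with entries $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$. The entries of $\mathbf z_t$ and of $\mathbf w_t$ are drawn independently from two *unknown* laws, each with mean zero, variance one and fourth moment at most $M_4$. The parameters $k,\mu\ge1$ and $M_4\ge3$ are constants. About $\sigma$ we know only that

$$p\sigma^2\le\nu,\qquad\text{where }\nu\ge1 .$$

Each entry is observed independently with probability $\delta$, where $1\le\delta p\le\log p$. The observed positions are known. We put $d=n/p$.

**Objective and Metric.** An algorithm reads the stream once and keeps at most $s$ bits between samples. It may use randomness and unlimited computation. Let $s^*$ be the least $s$ for which some algorithm estimates $\lambda_1^2$ to within $1/3$, with probability at least $2/3$, on every instance of the model.

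## 3. RELATED WORK

### 3.1 Estimation with Erasures

Unbiased covariance estimation under erasures is analysed in [16], and subspace recovery from very few entries per sample in [5, 6]. The scaling $d\approx\nu^2$ is the usual Kesten–Stigum scaling for sparse spectral methods; see [3] for thresholds of this kind. These works, like [17], do not consider sublinear memory. Memory–sample tradeoffs for detecting sparse correlations in fully observed vectors appear in [7, 10].

### 3.2 Streams of Pairwise Constraints

The closest work concerns Max-Cut. Kapralov, Khanna and Sudan [13] prove an $\tilde\Omega(\sqrt p)$ memory bound for detecting a hidden bipartition from i.i.d. noiseless edges. They note that the random walks of Goldreich and Ron [11] match it. Our algorithm is a weighted, branching version of those walks.

Kapralov and Krachun [14] prove a linear bound for a stream made of a constant number of matchings, which is not i.i.d. Fei, Minzer and Wang [8, 9] treat several passes. Singer [19, Conjecture 1] lists a linear bound for Max-Cut in random order as open.

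Our lower bound passes $\sqrt p$ on an i.i.d. stream and finds the exact exponent. It relies on noise, so it does not settle that conjecture. To our knowledge, neither the threshold $q=4$ nor the exponent above it has appeared before.

We borrow the communication game, in a noisy form, from [14]. The decomposition of a message into pinned and pseudorandom parts comes from [12], as adapted to matchings in [8].

## 4. ALGORITHM

From each sample with at least two observed entries, choose a uniformly random ordered pair $(i,j)$ of distinct observed coordinates. Let $y$ be $(p-1)x^ix^j$, rounded randomly and without bias to a neighbouring integer.

Put $b=\lfloor d/\log^3p\rfloor$, $\kappa=\nu^2\log^3p/b$ and $R=\lceil\log p\rceil$. Let $\ell$ be the least integer with $\kappa^{2\ell}\le1/p$. Cut the stream into $2\ell R$ equal blocks.

**Algorithm 1**

```
for each of R trials:
    draw r uniformly from [p]
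    run the following twice, obtaining vectors a and a':
        a <- e_r
        repeat ℓ times, each time on a new block:
            new <- 0
            for each triple (i, j, y) of the block:
                if a[i] != 0 and fewer than b triples starting
                at i have been used in this block:
                    new[j] <- new[j] + y * a[i] / b
            a <- new
    Y <- p * <a, a'>
return |average of the R values Y|^(1/(2ℓ))
```

Let $M$ be $U\Lambda^2U^\top$ with its diagonal set to zero. In expectation, each block multiplies the iterate by $M$, much as in [17]. Hence $\mathbb EY=\operatorname{tr}M^{2\ell}$. Each block enlarges the support by a factor of at most $b$, and we store only the support and one counter for each of its elements.

## 5. MEMORY ANALYSIS

**Theorem 1.** *Suppose $\log\log p\ll\log\nu\ll\log p$ and $n=p\nu^{q+o(1)}$ for a constant $q>2$. Then*

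$$s^*=p^{\beta(q)+o(1)},\qquad \beta(q)=\begin{cases}1,&2<q\le4,\\[2pt] \dfrac{q}{2q-4},&q\ge4.\end{cases}$$

*The upper bound holds with estimation error $o(1)$. The lower bound holds for distinguishing $\lambda_1=0$ from a single, perfectly incoherent spike with $\lambda_1=1$.*

The intuition for the threshold is as follows. Co-observed pairs form a graph of degree about $d$. A remembered path of length $l$ gives a squared correlation of about $\nu^{-2l}$ between its ends. With memory $s\ll p$, an algorithm can essentially remember only a forest. A forest with $s$ vertices has at most about $sd^{l/2}$ paths of length $l$, since its spectral radius is at most $2\sqrt d$ [15]. Long paths therefore help only when $\sqrt d>\nu^2$.

Theorem 1 follows from the two explicit bounds below. The remaining proofs are in the appendix.

### 5.1 Upper Bound

**Theorem 2.** *Let $2\nu^2\log^8p\le d\le p$. With probability $1-o(1)$, Algorithm 1 returns $\lambda_1^2\pm O(1/\ell)$ and uses $O(\min(b^\ell,p)\log^2p)$ bits. The constants depend only on $k,\mu,M_4$.*

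In the setting of Theorem 1 we have $b=\nu^{q+o(1)}$ and $\kappa=\nu^{2-q+o(1)}$. Thus $\ell\to\infty$ and $b^\ell=p^{q/(2q-4)+o(1)}$, which gives the upper bound.

### 5.2 Lower Bound

Let $\rho=(\nu-1)^{-1/2}$. Let the $w^i$ be standard Gaussians and let $z,z^i$ be uniform signs, all fresh for each sample. Draw $\xi\in\{\pm1\}^p$ uniformly, once. Consider

$$\text{spike: }\ x^i=\rho\,\xi^iz+w^i,\qquad\qquad\text{null: }\ x^i=\rho z^i+w^i. \tag{1}$$

After multiplication by $\sqrt{(\nu-1)/p}$, these are instances of our model with $\lambda_1=1$ and $\lambda_1=0$. Single entries have the same law in both. This is where we use that the noise law is unknown.

**Theorem 3.** *Let $d\ge\nu\ge\log^{12}p$ and $s\ge1$. If*

$$s\cdot\max_{l\ge0}\Big\{\min(d^l,s)\Big(\frac{\log^{11}p}{\nu}\Big)^{4l}\Big\}\le\frac p{d^{500}}, \tag{2}$$

*then every $s$-bit algorithm distinguishes the erased streams (1) with advantage $o(1)$.*

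To deduce the lower bound in Theorem 1, take $a=\min\{1,\,4\log(\nu/\log^{11}p)/\log d\}$. Since $\min(d^l,s)\le d^{la}s^{1-a}$, the left side of (2) is at most $s^{2-a}$. Moreover $d=p^{o(1)}$ and $1/(2-a)\to\beta(q)$.

The bounds also cover polylogarithmic noise. For $\nu=\log^{50}p$ and $d=\nu^3$, they give $s^*=p$ up to logarithmic factors. They do not determine the exponent for polynomially large $\nu$, because of the unoptimized factor $d^{500}$.

**A communication game.** There are $T$ players. Player $t$ receives a uniformly random matching $\mathcal M_t$ on $[p]$, listed in $N$ *slots*, with a sign $y_e$ on each edge. In the NO case the signs are independent and uniform. In the YES case they are independent given $\xi$, with means $\theta\xi^e$. Each player in turn writes $s$ bits on a blackboard. Call the transcript $\Pi$.

**Lemma 4.** *Under the hypotheses of Theorem 3, an $s$-bit algorithm gives a protocol with the same advantage up to $o(1)$, for $T=\lceil d^3\rceil$, $N=\lceil\lceil n/T\rceil\log^2p\rceil$ and $\theta=\rho^2\log^8p$.*

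For a general game, define

$$\eta=\theta^2\log^4p,\qquad \epsilon=T^{-30},\qquad v=sT^6,\qquad \Delta=\lceil20NT/p+\log p\rceil,$$

$$m_l=\min(\Delta^l,v),\qquad\gamma=\sum_{l\ge0}\eta^l\sqrt{m_l}.$$

**Theorem 5.** *Suppose $T\ge\log^2p$, $N\le p/20$, $\eta\le\log^{-2}p$ and $v\gamma^2\le\epsilon^5p$. Then every protocol has advantage $o(1)$.*

We may assume that the protocol is deterministic. From now on, probabilities refer to the NO case. It suffices to show that the likelihood ratio $Z$ of $\Pi$ tends to $1$ in probability.

**Diagrams.** Put $h_0=2(s+T)T$. A *diagram* is a sequence $H=(H_1,\dots,H_T)$ of matchings, each with at most $h_0$ edges, that covers every coordinate an even number of times. Write $|H|$ for its number of edges. Let $\chi_H$ be the product of its signs if $H_t\subseteq\mathcal M_t$ for all $t$, and zero otherwise.

**Lemma 6.** *Let $Z^\flat=\sum_H\theta^{|H|}\,\mathbb E[\chi_H\mid\Pi]$. Then $Z-Z^\flat\to0$ in probability.*

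At each coordinate, list the edge ends of $H$ in time order. *Link* the first to the second, the third to the fourth, and so on. The earlier end of a link is *opening*, and the later end is *closing*. An edge is a *cup*, *step* or *cap* if it has two, one or no opening ends, respectively.

Let $S_t$ be the set of coordinates covered an odd number of times after round $t$. An end in round $t$ is opening exactly when it lies in $S_t$.

Colour each slot red or blue by a fair coin. Let $\chi'_H$ equal $\chi_H$ if the caps are red and all other edges are blue, and zero otherwise. Averaging over the colours gives

$$Z^\flat=\sum_H(2\theta)^{|H|}\,\mathbb E[\chi'_H\mid\Pi]. \tag{3}$$

**Revealing more than the transcript.** Start with $V_0=\emptyset$. In round $t$ we do the following.

1. Reveal the colours and the edges in all *free* slots. A slot is free if it is red or has both ends in $V_{t-1}$.
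2. Reveal the signs of these edges one at a time, in a fixed order on pairs.
3. Reveal the message. Lemma 7 partitions the possible values of the non-free slots into pieces. Reveal which piece occurred.

A piece fixes the contents of some slots, called *pinned*. The other non-free slots are *hidden*. We obtain $V_t$ by adding the ends of the pinned edges to $V_{t-1}$, and we call the added coordinates *new*. Every pinned edge has a new end.

For a matching $F$, let $f_t(F)$ be the conditional expectation of $\prod_{e\in F}y_e\cdot\mathbf 1\{F\text{ lies in hidden slots}\}$ given the piece. Write $F\sim D$ if $|F|=|D|$ and each edge of $F$ contains exactly one element of $D$. Put

$$\phi_t(D)=\max\Big\{\Big(p^{|D|}\sum_{F\sim D}f_t(F)^2\Big)^{1/2},\ \epsilon^{|D|}\Big\}.$$

Some pieces are declared *failures*. In a failed round we pin nothing and redefine $f_t(F)=0$ for $F\neq\emptyset$.

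**Lemma 7.** *The pieces can be chosen so that the probability of any failure is at most $p^{-3Th_0}$, and so that always $|V_T|\le v$, $\phi_t\le1$, and the following hold.*

*(i) For every $D$ and $1\le h\le v$, the sum of $\phi_t(D\cup\{i_1,\dots,i_h\})$ over ordered tuples of distinct coordinates outside $D$ is at most $(2\epsilon p)^h$.*

*(ii) If $D\subseteq S$ and $|S|\le v$, then $\sum_{F\sim D}f_t(F)^2\,\epsilon^{-\#\{e\in F:\,e\subseteq S\}}\le(2/p)^{|D|}\phi_t(D)$.*

**Coefficients and weights.** A *marked diagram* is a diagram with some edges marked free, including all caps. We list it as a sequence of *items*. In each round come its free edges, one at a time in the fixed order, followed by one *batch* holding its other edges, if there are any. Each item has a coefficient $\alpha$ and a weight $\omega\ge0$.

For a free edge $e$ of round $t$, let $\omega$ indicate that $e$ occupies a free slot of that round with the colour required by $\chi'$. Put $\alpha=\omega y_e$.

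For a batch of round $t$, call its unpinned edges *hidden*, and let $F$ be the set of them. The *head* of a hidden edge is its smallest opening end. Let $D_t$ be the set of heads. Call a pinned edge of the batch *awkward* if none of its opening ends is new. Put

$$\alpha=f_t(F)\prod_{e\text{ pinned}}y_e,\qquad\omega=T^{\#\text{awkward}}\,(2T/p)^{|F|}\,\epsilon^{\#\text{hidden cups}}\,\phi_t(D_t). \tag{4}$$

Let $X_L$ and $W_L$ be the sums of $\prod\alpha$ and $\prod\omega$ over all marked diagrams with $L$ edges. Given everything revealed, the hidden slots of different rounds are independent. So if no round fails, $X_L$ is the conditional expectation of $\sum_{|H|=L}\chi'_H$.

The next lemma says that the signs cancel, even though the players choose what to remember after seeing them.

**Lemma 8.** $\ \mathbb E|X_L|\le(C\log p)^L(\mathbb EW_L)^{1/2}$.

Call an edge of $\mathcal M_t$ with both ends in $V_{t-1}$ a *junction*. The *core* is the multigraph of all pinned edges and junctions. For a list $\mathbf i\in V_T^{2j}$, let $G(\mathbf i)$ be the sum of $\eta^{|E|}$ over the subsets $E$ of the core whose odd-degree vertices are those occurring an odd number of times in $\mathbf i$.

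**Lemma 9.** *There is a random variable $\Gamma$ with $\mathbb E\Gamma\le e$ such that $\sum_{\mathbf i\in V_T^{2j}}G(\mathbf i)\le\Gamma\,(j\epsilon p)^j$ for all $j\ge0$, where $0^0=1$.*

**Lemma 10.** $\ \sum_L\eta^LW_L\le2\Gamma$.

*Proof of Theorem 5.* There are at most $p^{2Th_0}$ diagrams, so the failure event contributes $o(1)$ to $\mathbb E|Z^\flat-1|$. By (3), Jensen's inequality and Lemmas 8–10,

$$\mathbb E|Z^\flat-1|\le o(1)+\sum_{L\ge1}(2\theta)^L(C\log p)^L\sqrt{2e}\;\eta^{-L/2}=o(1).$$

Lemma 6 completes the proof. □

*Proof of Theorem 3.* With the parameters of Lemma 4 we have $\eta=\log^{20}p/(\nu-1)^2$ and $\Delta\le d\log^3p$. Therefore

$$\gamma\le2T^3\max_{l\ge0}\,(\log^{11}p/\nu)^{2l}\sqrt{\min(d^l,s)} .$$

By (2), $v\gamma^2\le4T^{12}p/d^{500}\le\epsilon^5p$. The other hypotheses of Theorem 5 follow from $d\ge\nu\ge\log^{12}p$ and $d^{500}\le p$. □

## 6. REFERENCES

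[1] A. Andoni and H. L. Nguyen. Eigenvalues of a matrix in the streaming model. SODA, 2013.

[2] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. ICALP, 2023.

[3] C. Bordenave, S. Coste, and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. arXiv:2005.06062.

[4] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

[5] C. Cai, G. Li, Y. Chi, H. V. Poor, and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. arXiv:1910.04267.

[6] S. Cao, P. Liang, and G. Valiant. One-sided matrix completion from two observations per row. ICML, 2023.

[7] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.

[8] Y. Fei, D. Minzer, and S. Wang. Multi-pass streaming lower bounds for approximating Max-Cut. FOCS, 2025.

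[9] Y. Fei, D. Minzer, and S. Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400.

[10] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[11] O. Goldreich and D. Ron. A sublinear bipartiteness tester for bounded degree graphs. *Combinatorica*, 19, 1999.

[12] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[13] M. Kapralov, S. Khanna, and M. Sudan. Streaming lower bounds for approximating MAX-CUT. SODA, 2015.

[14] M. Kapralov and D. Krachun. An optimal space lower bound for approximating MAX-CUT. STOC, 2019.

[15] H. Kesten. Symmetric random walks on groups. *Trans. Amer. Math. Soc.*, 92, 1959.

[16] K. Lounici. High-dimensional covariance matrix estimation with missing observations. arXiv:1201.2577.

[17] I. Mitliagkas, C. Caramanis, and P. Jain. Streaming PCA with many missing entries. Manuscript, 2014.

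[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] N. G. Singer. Nine lower bound conjectures on streaming approximation algorithms for CSPs. arXiv:2510.10714.

## APPENDIX

## A. PRELIMINARIES

**Theorem 11** (Bonami; [18, Chapter 9]). *If $P$ is a polynomial of degree at most $h$ in independent uniform signs and $m\ge2$, then $\|P\|_m\le(m-1)^{h/2}\|P\|_2$.*

**Theorem 12** ([4]). *For martingale differences $u_i$ and $m\ge2$, we have $\|\sum u_i\|_m\le(m-1)\|(\sum u_i^2)^{1/2}\|_m$.*

## B. PROOF OF THE UPPER BOUND

*Proof of Theorem 2.* Let $K$ be a large constant depending on $k,\mu,M_4$. A sample yields a triple with probability at least $1/4$, and its pair $(i,j)$ is uniform. By Chernoff's bound, with probability $1-o(1)$ every block has at least $b$ triples starting at every coordinate. We may therefore analyse the ideal process in which each block supplies $b$ independent triples per coordinate.

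Given $i$, we have $\mathbb E[y\mathbf e_j]=M\mathbf e_i$ and $\mathbb E[y^2\mathbf e_j\mathbf e_j^\top]\preceq(K\nu^2/p)I$.

Let $\lambda=\max(\|M\|,1/\log p)$ and $A=M/\lambda$. Incoherence gives $|\,\|M\|-\lambda_1^2|\le\mu^2k/p$ and $\|M\mathbf e_r\|\le\lambda_1^2\mu\sqrt{k/p}$. Since $\|A\|\le1$, for $l\ge1$ we get

$$\|A^l\mathbf e_r\|^2\le K/p,\qquad\|A^l\|_F^2\le K .$$

Let $\mathbf a_l$ be the $l$-th iterate. Put $C_l=\lambda^{-2l}\,\mathbb E[\mathbf a_l\mathbf a_l^\top\mid r]$ and $t_l=\operatorname{tr}C_l$. Independence of the triples gives

$$C_{l+1}\preceq AC_lA+(\kappa t_l/p)I .$$

As $\kappa\le\log^{-2}p$ and $\ell\le\log p$, we have $t_l\le(1+\kappa)^l\le2$ for $l\le\ell$. Unrolling the recursion,

$$C_l\preceq A^l\mathbf e_r\mathbf e_r^\top A^l+\frac{\kappa t_{l-1}}pI+\frac{2\kappa}p\sum_{j=1}^{l-1}A^{2j}.$$

Taking traces gives $t_l\le\kappa t_{l-1}+2K/p$, so $t_l\le\kappa^l+4K/p$. Taking Frobenius norms then gives $\|C_\ell\|_F\le\kappa^\ell/\sqrt p+O(1/p)=O(1/p)$. Consequently

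$$\mathbb EY=\operatorname{tr}M^{2\ell}\in\big[\|M\|^{2\ell},\,K\lambda^{2\ell}\big],\qquad\mathbb EY^2=p^2\lambda^{4\ell}\,\mathbb E\|C_\ell\|_F^2=O(\lambda^{4\ell}).$$

By Chebyshev's inequality, the average of the trials is within $\lambda^{2\ell}/2$ of $\mathbb EY$ with probability $1-O(1/R)$. If $\lambda=\|M\|$, the output is then $\|M\|(1+O(1/\ell))$. Otherwise the output and $\lambda_1^2$ are both $O(1/\log p)$.

By Markov's inequality, all values $|y|$ are at most $p^2$ with probability $1-o(1)$. Then $b^l\mathbf a_l$ has at most $\min(b^\ell,p)$ nonzero entries, each an integer of $O(\log^2p)$ bits. □

## C. PROOFS FOR THE LOWER BOUND

*Proof of Lemma 4.* Cut the stream, padded if necessary, into $T$ blocks of $B=\lceil n/T\rceil\le2p/d^2$ samples. In each block, join every sample to its observed coordinates. Call the block *typical* if:

- this bipartite graph is a forest;
- each sample has at most $\log^2p$ observed entries, all of magnitude at most $\log p$;
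- each component has at most $\log p$ samples.

All blocks are typical with probability $1-o(1)$, under either law. The expected number of cycles is at most $T\sum_{l\ge2}(Bp\delta^2)^l=O(\log^4p/d)$. The second condition follows from binomial and Gaussian tails. For the third, a union bound over trees on $l=\lceil\log p\rceil$ samples obeying the second gives $T\binom Bl l^{l-2}(\delta\log^2p)^{l-1}=o(1)$.

Given $\xi$, the likelihood ratio of a sample is $\mathbb E_z\prod_i(1+z\xi^i\tanh(\rho x^i))$, with the product over observed $i$. A component of a typical block therefore has likelihood ratio

$$1+\sum_{S\ne\emptyset,\ |S|\text{ even}}c_S\,\xi^S .$$

Here $c_S$ is the product of the hyperbolic tangents over the unique edge set of the tree whose odd-degree vertices are $S$. That set has at least $|S|$ edges, so $|c_S|\le(\rho\log p)^{|S|}$. The component has at most $\log^3p$ coordinates, and hence

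$$\sum_S|c_S|\,\theta^{-|S|/2}\le\cosh1-1<1 .$$

A player draws a null block. If it is typical, she orients her slots at random and transforms each component as follows.

1. She selects $S$ with probability $|c_S|\theta^{-|S|/2}$, and selects nothing with the remaining probability.
2. She pairs up $S$ and renames each pair by the ends of an unused slot. She renames each other coordinate by one end of an unused slot.
3. She multiplies the values at each coordinate $i$ by a sign $g^i$. The signs are uniform, subject to $g^S=\operatorname{sign}(c_S)\prod y_e$ if $S$ was selected. The product runs over the slots used for $S$.

The renaming $\psi$ is a uniform injection, independent of the block. In the NO case $g$ is uniform, so the result is a null block.

In the YES case, the conditional density of $g$ on a component is $1+\sum_Sc_Sg^S\xi^{\psi(S)}$. This equals the likelihood ratio of the transformed component. The null law and typicality are invariant under renaming and sign changes. So on typical blocks the result has exactly the spiked law.

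The players run the algorithm on these blocks and write its state on the blackboard. □

*Proof of Lemma 6.* Given $\Pi$, the inputs are independent, and the $t$-th is uniform on some set $A_t$. Thus $Z=\mathbb E_\xi\prod_tg_t(\xi)$, where

$$g_t(\xi)=\mathbb E\Big[\prod_{e\in\mathcal M_t}(1+\theta y_e\xi^e)\ \Big|\ A_t\Big].$$

Let $s_0=s+T$. With probability at least $1-T2^{-T}$, all the $A_t$ have measure at least $2^{-s_0}$. Assume this, so that $0\le g_t\le2^{s_0}$.

Let $g_{t,h}$ be the part of $g_t$ of degree $2h$. For $|S|=2h$, let $\psi_S$ be the product of the signs of the edges inside $S$ if $S$ is a union of edges of $\mathcal M_t$, and zero otherwise. The coefficient of $\xi^S$ in $g_t$ is $\theta^h\,\mathbb E[\psi_S\mid A_t]$. The $\psi_S$ are orthogonal, with $\mathbb E\psi_S^2=\binom Nh/\binom p{2h}\le(3h/p)^h$. Bessel's inequality gives

$$\|g_{t,h}\|_2\le2^{s_0/2}(3h/p)^{h/2}\le2^{s_0/2-h}.$$

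Since $h_0\le v\le p/(48T^2)$, Theorem 11 also gives $\|g_{t,h}\|_{2T}\le2^{s_0/2-h}$ for $h\le h_0$.

We obtain $Z^\flat$ by replacing each $g_t$ with $\sum_{h\le h_0}g_{t,h}$. Replacing one factor at a time and applying Hölder's inequality, we get $|Z-Z^\flat|\le T2^{s_0T-h_0}=o(1)$. □

*Proof of Lemma 7.* Let $\pi$ be the conditional law of the non-free slots just before the message is revealed. Their signs are independent and uniform. Given all other slots, each edge is uniform over at least $p^2/3$ pairs, provided $|V_{t-1}|\le v$.

Put $s_1=4Th_0\log_2p$. Start with the set $A$ of values that produce a given message. While $\pi(A)\ge2^{-s_1}$, choose an assignment $\varrho$ to a maximal set $J$ of slots such that $\pi(A\mid\varrho)\ge2^{|J|}\pi(A)$. Make $A\cap\varrho$ a piece with pinned slots $J$, and remove it from $A$. What is left at the end is a failure.

The total failure probability is at most $T2^{s-s_1}\le p^{-3Th_0}$. Also $|J|\le s_1$, so $|V_T|\le2Ts_1\le v$.

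A piece that is not a failure has measure at least $2^{-s_1}\ge2^{-v}$ under $\pi(\cdot\mid\varrho)$. By maximality, conditioning on it multiplies the probability of any assignment to $h$ further slots by at most $2^h$. Summing over slots and signs,

$$|f_t(F)|\le(6N/p^2)^{|F|}\le p^{-|F|}. \tag{5}$$

At most $p^{|D|}$ matchings satisfy $F\sim D$, so $\phi_t\le1$.

For (i), let $D'$ range over the $h$-sets disjoint from $D$. By (5),

$$\sum_{D'}p^{|D|+h}\sum_{F\sim D\cup D'}f_t(F)^2\le\sum_{D'}\sum_{F\sim D\cup D'}|f_t(F)| .$$

The right side is zero in a failed round. Otherwise it equals $\mathbb E[P\mid\text{piece}]$, where $P$ is a signed sum of the variables defining the $f_t(F)$.

Given the edges in the hidden slots, $P$ is a fixed monomial, coming from the edges at $D$, times a homogeneous polynomial of degree $h$. That polynomial has at most $\binom Nh$ coefficients, each of size at most $2^h$. Hölder's inequality and Theorem 11 with $m=1+v/h$ give

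$$\mathbb E[P\mid\text{piece}]\le2^{v/m}(v/h)^{h/2}\,2^h(eN/h)^{h/2}\le(\epsilon^2p/h)^h .$$

The corresponding sum over ordered tuples is at most $(\epsilon^2p)^h$. By Cauchy–Schwarz, the first term in the definition of $\phi_t$ contributes at most $(\epsilon p)^h$ to (i). So does the second.

For (ii), let $c(F)$ count the edges of $F$ inside $S$. By (5),

$$\sum_{F\sim D}f_t(F)^2\epsilon^{-2c(F)}\le p^{-2|D|}(p+v\epsilon^{-2})^{|D|}\le(2/p)^{|D|}.$$

Combine this with $\sum_{F\sim D}f_t(F)^2\le p^{-|D|}\phi_t(D)^2$ by Cauchy–Schwarz. □

*Proof of Lemma 8.* Fix $L\le Th_0$, and note that $L\le v$. A *tail* $\tau$ is a final segment of the item list of a marked diagram with $L$ edges. A *child* of $\tau$ is an item $I$ such that $I\tau$ is a tail.

Let $S$ be the set of coordinates covered an odd number of times by $\tau$. Every edge of a child batch meets $S$. Sum separately over the pinned edges and over the head set $D\subseteq S$. Then (4) and Lemma 7(ii) give

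$$1+\sum_{\text{child batches of round }t}\frac{\alpha^2}\omega\ \le\ \zeta_t(S):=2^{|S\cap(V_t\setminus V_{t-1})|}\,(1+1/T)^{2|S|}. \tag{6}$$

For a child batch $I$ of round $t$, let $\bar\zeta(I)$ be the product of $\zeta_{t'}(S)$ over the rounds $t'\ge t$ that end before $\tau$ begins. For a free child, let $\bar\zeta(I)=1$. Put $X(\tau)=W(\tau)=1$ if $\tau$ is a whole diagram. Otherwise put

$$X(\tau)=\sum_I\alpha(I)X(I\tau),\qquad W(\tau)=\sum_I\omega(I)\bar\zeta(I)W(I\tau).$$

Then $X(\emptyset)=X_L$. A diagram covers at most $L$ coordinates, each of which is new at most once. Its factors $\bar\zeta$ involve disjoint sets of rounds, so their product is at most $\prod_t\zeta_t(S_t)\le(2e^2)^L$. Hence $W(\emptyset)\le(2e^2)^LW_L$.

Note that $W=0$ forces $X=0$. Let $Q(\tau)=|X(\tau)|/\sqrt{W(\tau)}$, with $0/0=0$, and let $Q^*=\max_IQ(I\tau)$. Put $m=\log p$. The maximum of $p^a$ variables has $L^m$ norm at most $e^a$ times the largest of their norms.

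*Batches.* By (6), the sum of $\alpha^2/(\omega\bar\zeta)$ over child batches is at most $\sum_t(\zeta_t-1)/\prod_{t'\ge t}\zeta_{t'}$. This telescopes to at most $1$. By Cauchy–Schwarz, batches contribute at most $Q^*\sqrt{W(\tau)}$ to $|X(\tau)|$.

*Free edges.* For a free child $I$, the quantities $\omega(I)$, $X(I\tau)$ and $W(I\tau)$ are known before its sign is revealed. The contribution $\mathcal X$ of the free children is therefore the final value of a martingale. The partial sums of $\mathcal W=\sum_{I\text{ free}}\omega(I)W(I\tau)\le W(\tau)$ are predictable.

Let $\mathcal X_j$ be the martingale stopped just before these partial sums exceed $2^j$. Theorem 12 gives

$$\|\mathcal X_j\|_m\le m\,2^{j/2}\,\|Q^*\|_m .$$

If $2^{j-1}<\mathcal W\le2^j$, then $\mathcal X=\mathcal X_j$. By (4), nonzero values of $\mathcal W$ lie between $p^{-CL}$ and $p^{CL}$, so at most $p^2$ values of $j$ matter.

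Together, the two bounds give $\|Q(\tau)\|_m\le Cm\|Q^*\|_m$. Let $u_l$ be the largest $\|Q(\tau)\|_m$ over tails that lack $l$ edges. A tail has at most $p^{3h}$ children with $h$ edges, so

$$u_0=1,\qquad u_l\le Cm\sum_{h=1}^le^{3h}u_{l-h}.$$

Thus $u_L\le(e^3(Cm+1))^L$. Finally, $\mathbb E|X_L|\le u_L(\mathbb EW(\emptyset))^{1/2}$ by Cauchy–Schwarz. □

*Proof of Lemma 9.* In this proof we reveal the complete inputs, one slot at a time. Each of the $NT$ slots equals a given pair with conditional probability at most $3/p^2$. We discard a few core edges and then count trails in what is kept.

*The forest.* Discard a pinned edge if one of its ends has already been covered by $\Delta$ earlier slots. Otherwise keep it, making a new end the child of the other end. The kept pinned edges form a forest with at most $\Delta$ children per vertex. The ancestors of a vertex are fixed in the round in which it is new.

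Let $B(r,l)$ be the set of descendants of $r$ at depth $l$. It has at most $m_l$ elements, and for fixed $l$ these sets are disjoint.

*The junctions.* Put $c_l=\lceil m_lv\Delta/p+\log p\rceil$. Discard a junction if keeping it would place more than $c_l$ ends of kept junctions in some $B(r,l)$ with $l\le\log p$.

*Few edges are discarded.* Fix $l$, and let $n_r$ count all junction ends in $B(r,l)$. At most $\mathcal E_l=\sum_r(n_r-c_l)_+$ junctions are discarded because of level $l$.

For $\mathcal R\subseteq[p]$, a slot adds at most $2$ to $\sum_{r\in\mathcal R}n_r$. It adds anything with conditional probability at most $3|\mathcal R|m_lv/p^2$. Since $3(e^2-1)<20$,

$$\mathbb Ee^{\mathcal E_l}\le\sum_{\mathcal R}\mathbb E\exp\sum_{r\in\mathcal R}(n_r-c_l)\le\sum_{\mathcal R}p^{-|\mathcal R|}\le e .$$

The same computation applies to the discarded pinned edges, with $n_r$ the number of slots covering $r$, probability $3|\mathcal R|/p$, and threshold $\Delta$. Let $\mathcal E$ be the total number of discarded edges. Since $2\eta(2+\log p)\le1$, Hölder's inequality gives $\mathbb E(1+\eta)^{2\mathcal E}\le e$.

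*Trails.* Consider the kept graph at any moment. Let $P_l(i,r)=\mathbf 1\{i\in B(r,l)\}$ and $P=\sum_l\eta^lP_l$. Let $J$ be the adjacency matrix of the kept junctions, and let $D_J$ be their degree matrix.

We have $\|D_J^{1/2}P_l\|^2\le c_l$ for $l\le\log p$, and $\|D_J^{1/2}P_l\|^2\le p^2$ for all $l$. As $\Delta\le2T$ and $v\gamma^2\le\epsilon^5p$,

$$\|D_J^{1/2}P\|\le\gamma\sqrt{v\Delta/p}+2\sqrt{\log p}\le3\sqrt{\log p}.$$

Since $-D_J\preceq J\preceq D_J$, it follows that $\eta\|P^\top JP\|\le1/2$.

Let $K_{ii'}$ be the sum of $\eta^{\text{length}}$ over the trails from $i$ to $i'$, allowing the empty trail. A trail consists of forest paths separated by junctions. The weight of a forest path is at most the corresponding entry of $PP^\top$. Using $\|P_l^\top\mathbf 1\|^2\le vm_l$, we obtain

$$\sum_{i,i'}K_{ii'}\le\sum_{a\ge0}\mathbf 1^\top P(\eta P^\top JP)^aP^\top\mathbf 1\le2v\gamma^2. \tag{7}$$

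*Even subgraphs.* Let $G_0=\mathbb E_\xi\prod_{e\text{ kept}}(1+\eta\xi^e)$. This is the total weight of the even subgraphs of the kept graph. Adding a forest edge does not change it.

A subgraph with odd-degree vertices $i,i'$ splits into a trail and an even subgraph. Hence adding a junction $\{i,i'\}$ multiplies $G_0$ by at most $1+\eta\min(1,K_{ii'})$, and multiplies $G_0^2$ by at most $1+K_{ii'}$. By (7), the final value satisfies

$$\mathbb EG_0^2\le(1+6v\gamma^2/p^2)^{NT}\le e .$$

So $\Gamma=(1+\eta)^{\mathcal E}G_0$ has mean at most $e$. Finally,

$$\sum_{\mathbf i}G(\mathbf i)=\mathbb E_\xi\Big[\Big(\sum_{i\in V_T}\xi^i\Big)^{2j}\prod_{e\in\text{core}}(1+\eta\xi^e)\Big].$$

The integrand is nonnegative, so removing the discarded edges costs a factor of at most $(1+\eta)^{\mathcal E}$. In the kept graph, a subgraph counted for $\mathbf i$ splits into an even subgraph and $j$ trails that pair up the list. There are at most $j^j$ pairings. By (7), the sum is at most $\Gamma(2jv\gamma^2)^j\le\Gamma(j\epsilon p)^j$. □

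*Proof of Lemma 10.* Take a marked diagram of nonzero weight. Its pinned edges, and its free edges of round $t$ inside $V_{t-1}$, belong to the core. Call its other free edges *loose*. These are red, so they are caps.

A closing end in round $t$ that lies outside $V_{t-1}$ must be linked to a hidden edge. Indeed, earlier core edges lie inside $V_{t-1}$, and loose edges have no opening end. Every loose edge and every awkward edge has such a closing end. So if there are $h$ hidden edges, there are at most $2h$ loose edges and at most $2h$ awkward edges.

Call the hidden and loose edges *outer*, and define:

- $r\le3h$, the number of outer edges;
- $c$, the number of hidden cups;
- $2j$, the number of outer ends linked to core edges;
- $a$, the number of links joining a head to the closing end of a hidden step.

The closing end of a hidden step is linked to a head, to the other end of a hidden cup, or to the core. Thus $h\le c+(a+c+2j)$, and

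$$a+c+j\ge r/6. \tag{8}$$

By (4), the contribution of the diagram to $\sum_L\eta^LW_L$ is at most

$$\eta^{\#\text{core edges}}\;T^{2h}(2T/p)^h\,\epsilon^c\prod_t\phi_t(D_t).$$

Number the outer edges in any of the $r!$ ways, and orient them, putting the head of a hidden edge first. The *pattern* records the round and kind of each outer edge (hidden cup, hidden step or loose), and which outer ends are linked to each other. For given $r$ and $j$ there are at most $(12T)^rr^{r-j}$ patterns.

Fix a pattern that occurs. A numbered diagram is then determined by the coordinates of its $r-j$ links between outer ends, the coordinates of the other $2j$ outer ends, and its core edges. We sum over these in four stages.

1. The $a$ special links affect the bound only through the $\phi_t$, and each is the head of exactly one edge. By Lemma 7(i) and $\phi_t\le1$, they contribute at most $(2\epsilon p)^a$.
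2. For each loose edge, choose one link to a hidden edge. Its coordinate is determined by the other end of the loose edge, because $\mathcal M_t$ is a matching. No link joins two loose edges, so these $r-h$ links contribute a factor of at most $1$.
3. The remaining $h-j-a$ links contribute at most $p$ each.
4. The $2j$ remaining ends form a list $\mathbf i\in V_T^{2j}$, and the core edges form a set counted in $G(\mathbf i)$. By Lemma 9, they contribute at most $\Gamma(j\epsilon p)^j$.

The powers of $p$ cancel. The pattern therefore contributes at most $\Gamma(4T^3)^rj^j\epsilon^{a+c+j}$. Using (8), $j\le r$ and $r^r/r!\le e^r$, we conclude that

$$\sum_L\eta^LW_L\le\Gamma\sum_{r\ge0}(r+1)\big(48e\,T^4\epsilon^{1/6}\big)^r=\Gamma\sum_{r\ge0}(r+1)(48e/T)^r\le2\Gamma.\qquad\square$$
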